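\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ltoo}{L^2(\Omega)}
\newcommand{\hoz}{H^1_0(\Omega)}
\newcommand{\hmo}{H^{-1}(\Omega)}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\lto}{\rightsquigarrow}
\newcommand{\io}{\int_\Omega}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\newtheorem{defn}[lemma]{Definition}
\theoremstyle{definition}
\newtheorem{rmrk}[lemma]{Remark}

\title{Homogenization of Low-Cost Control Problems\\ without Periodicity}
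\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We homogenize low-cost elliptic control problems with a Dirichlet-type cost,
for arbitrary bounded and uniformly elliptic coefficients, any vanishing weight
on the control and any non-empty closed convex control set in $L^2$. Along a
subsequence, the $\Gamma$-limit is a problem with a second, vector-valued control
acting on the flux and on the cost. For control sets dense in $H^{-1}$ we determine
exactly which limits occur. We give a necessary and sufficient condition on the
coefficients and weights for the classical limit to hold for all control sets, and
one on the control set for it to hold for all data. For periodic or stationary
ergodic coefficients of scale $\ve$, the classical limit holds for all control
sets when the weight is much larger than $\ve^2$, and this threshold is sharp.
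\end{abstract}

\section{Introduction}

Throughout, $\Omega\subset\R^n$, $n\ge1$, is open and bounded, and $\ve$ runs
through a sequence of positive numbers tending to zero. For
$0<\alpha\le\beta$, the class $M(\alpha,\beta,\Omega)$ consists of the
measurable $n\times n$ matrices $A$ satisfying
\[
A(x)\xi\cdot\xi\ge\alpha|\xi|^2,\qquad A^{-1}(x)\xi\cdot\xi\ge\beta^{-1}|\xi|^2
\quad\text{a.e. in }x,\quad\forall\xi\in\R^n .
\]
Our data are matrices $A_\ve\in M(\alpha,\beta,\Omega)$, symmetric matrices
$B_\ve\in M(c,d,\Omega)$, weights $N_\ve>0$ with $N_\ve\to0$, a function
$f\in\ltoo$ and a non-empty closed convex set $U\subset\ltoo$, the
\emph{control set}. The optimal control $\theta_\ve^*$ is the minimizer over $U$ of
\begin{equation}\label{eq:cost}
J_\ve(\theta)=\frac12\io B_\ve\nabla u_\ve\cdot\nabla u_\ve\,dx
+\frac{N_\ve}{2}\|\theta\|_2^2,
\end{equation}
the state $u_\ve=u_\ve(\theta)\in\hoz$ being determined by
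\begin{equation}\label{eq:state}
-\dv(A_\ve\nabla u_\ve)=f+\theta\quad\text{in }\Omega .
\end{equation}
Let $F_\ve$ be equal to $J_\ve$ on $U$ and to $+\infty$ on $\hmo\setminus U$, and
let $V$ be the closure of $U$ in $\hmo$. We wish to find the $\Gamma$-limit of
$F_\ve$ in the weak topology of $\hmo$.

For a fixed weight, Kesavan and Saint Jean Paulin \cite{ksjp} showed, without
periodicity, that the limit problem has the same form, with $A_\ve$ replaced by
its $H$-limit $A_0$ and $B_\ve$ by a matrix $B^\sharp$ (see also \cite{kr,gv}).
When $N_\ve\to0$ the controls are bounded only in $\hmo$, which does not allow
one to pass to the limit in \eqref{eq:state}. Partial results, chiefly for the
positive cone, are in \cite{km,mn}. The closest work is that of Mahadevan and
Muthukumar \cite[Theorem 4.1]{mm}. For periodic coefficients $A(x,x/\ve)$,
$B(x,x/\ve)$, the weight $N_\ve=\ve$ and any $U$, they proved that $F_\ve$
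$\Gamma$-converges to what we call the \emph{classical limit} $F^\sharp$. It is
$+\infty$ outside $V$, and on $V$ it equals
\begin{equation}\label{eq:sharp}
J^\sharp(\theta)=\frac12\io B^\sharp\nabla u_0\cdot\nabla u_0\,dx,\qquad
-\dv(A_0\nabla u_0)=f+\theta,\quad u_0=u_0(\theta)\in\hoz .
\end{equation}
They asked whether periodicity can be removed, and conjectured a related lower
bound for energies with weakly converging data.

In this article we treat the general case. Along a subsequence, the coefficients
and the weights determine two bounded $n\times2n$ matrices $E_1(x)$ and $E_2(x)$,
independent of $U$ and $f$. Along a further subsequence, which may depend on $U$,
the limit problem is to minimize
\begin{equation}\label{eq:limcost}
\frac12\io\left(B^\sharp\nabla u\cdot\nabla u+2E_2m\cdot\nabla u+|m|^2\right)dx
+\frac12h(\theta,m)^2
\end{equation}
with respect to \emph{two} controls $\theta$ and $m$, where
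$u=u(\theta,m)\in\hoz$ solves
\begin{equation}\label{eq:limstate}
-\dv(A_0\nabla u+E_1m)=f+\theta\quad\text{in }\Omega
\end{equation}
and $h\ge0$ is convex (Theorem~\ref{thm:main}). The field $m$ records the
oscillations of the controls that resonate with the coefficients. As $U$ ranges
over the control sets dense in $\hmo$, the functions $h$ that occur along
subsequences are exactly the non-negative, convex, lower semicontinuous functions
of $m$ vanishing at $0$ (Theorem~\ref{thm:all}). So the form \eqref{eq:limcost}
cannot be simplified in general. We compute $h$ for controls which are free in one
region and cannot oscillate in the rest (Theorem~\ref{thm:explicit}).

We then decide when the conclusion of \cite{mm} survives. For given coefficients
and weights, it holds for every $U$ if and only if the adjoint states, smoothed on
the length $\sqrt{N_\ve}$, converge strongly in $\hoz$
(Theorem~\ref{thm:coef}). For a given $U$, it holds for all data if and only if
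$U$ is non-oscillating in the sense of Definition~\ref{def:nonosc}
(Theorem~\ref{thm:sets}). In periodic and stationary ergodic media it holds for
every $U$ when $N_\ve/\ve^2\to\infty$, which contains the theorem of \cite{mm}.
When $N_\ve/\ve^2$ has a finite limit, a cell problem gives $E_1$ and $E_2$
(Theorem~\ref{thm:erg}), and an example shows that both the classical limit and
the conjecture of \cite{mm} can fail (Remark~\ref{rm:counter}).

Several of the ideas have antecedents. That a state equation can be relaxed in the
limit of control problems was found by Buttazzo and Cavazzuti \cite{bc}; see also
\cite{freddi}. Limit costs depending on both gradient and flux occur in optimal
design \cite{ccm}. For \emph{one given} sequence of data bounded in $\hmo$, the
change in the limit equation is described by Tartar \cite[Lemma 13.3]{tartar}, and
the energy gap by Dal Maso and Donati \cite{dd}, through an optimization over
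weakly null sequences like the one in Lemma~\ref{lm:riesz}. Here all sequences of
data have to be described at once, together with their price. The three regimes of
\S\ref{sec:erg} resemble those found in \cite{fm} for singular perturbations.

In \S\ref{sec:prelim} we collect the known results that we need. In
\S\ref{sec:energy} we construct $E_1$, $E_2$ and obtain the optimal lower bound
for the energies. The limit problem is derived in \S\ref{sec:general}, and the two
criteria are proved in \S\ref{sec:criteria}. Periodic and random media are the
subject of \S\ref{sec:erg}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|_{-1}$ for the norm on $\hmo$ dual to $\|\nabla\cdot\|_2$, and
$C$ for constants independent of $\ve$. The operators
$L_\ve=-\dv(A_\ve\nabla\cdot)$, $L_0=-\dv(A_0\nabla\cdot)$ and $-\Delta$ are
regarded as isomorphisms of $\hoz$ onto $\hmo$.

\subsection{$H$-convergence}

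The references here are \cite{mt,tartar}. The sequence $A_\ve$
\emph{$H$-converges} to $A_0$ if, for each $g\in\hmo$, we have
$L_\ve^{-1}g\wto L_0^{-1}g$ in $\hoz$ and
$A_\ve\nabla L_\ve^{-1}g\wto A_0\nabla L_0^{-1}g$ in $\ltoo^n$. The class
$M(\alpha,\beta,\Omega)$ is sequentially compact for this convergence.

\begin{thm}[Meyers \cite{meyers}]\label{thm:meyers}
Let $Q$ be a ball. There are $p>2$ and $C$, depending only on $n,\alpha,\beta$,
such that $\|\nabla y\|_q\le C\|\sigma\|_q$ whenever $p'\le q\le p$,
$A\in M(\alpha,\beta,Q)$, $\sigma\in(L^2\cap L^q)(Q)^n$ and $y\in H^1_0(Q)$ solves
$\dv(A\nabla y)=\dv\sigma$.\qed
\end{thm}

An $H$-convergent sequence has corrector matrices $P_\ve$, with columns
$\nabla\chi_\ve^i$, where $\chi^i_\ve\wto x_i$ in $H^1(\Omega)$ and
$\dv(A_\ve\nabla\chi^i_\ve)=\dv(A_0e_i)$ in $\Omega$. We construct them on a ball
containing $\overline\Omega$, after extending the matrices by $\alpha I$, so that
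$P_\ve$ is bounded in $L^p$ for some $p>2$. They satisfy $A_\ve P_\ve\wto A_0$ and
\begin{equation}\label{eq:corr}
\nabla L_\ve^{-1}L_0\varphi-P_\ve\nabla\varphi\to0\quad\text{in }\ltoo^n,
\qquad\forall\varphi\in\D(\Omega).
\end{equation}
Our standing hypothesis, always true along a subsequence, is
\begin{equation}\label{eq:H}
A_\ve\text{ $H$-converges to }A_0,\qquad
P_\ve^tB_\ve P_\ve\wto B^\sharp\ \text{ weakly in }L^1(\Omega)^{n\times n}.
\tag{H}
\end{equation}
Then $B^\sharp$ is symmetric and bounded, $B^\sharp\ge cI$, and (cf.
\cite{ksjp,kr})
\begin{equation}\label{eq:bsharp}
\io B_\ve\nabla L_\ve^{-1}g\cdot\nabla L_\ve^{-1}g'\,dx\to
\io B^\sharp\nabla L_0^{-1}g\cdot\nabla L_0^{-1}g'\,dx,\qquad\forall g,g'\in\hmo .
\end{equation}

\subsection{$\Gamma$-convergence}

We use the sequential notion: $F_\ve$ $\Gamma$-converges to $F$ if
$\liminf F_\ve(x_\ve)\ge F(x)$ whenever $x_\ve\to x$, and every $x$ is the limit
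of a \emph{recovery sequence}, for which $F_\ve(x_\ve)\to F(x)$. The following
facts are in \cite[Chapters 6--8]{dalmaso}. On a separable metric space every
sequence of functionals has a $\Gamma$-convergent subsequence, and the limit is
lower semicontinuous. For equicoercive functionals on $\hmo$ with its weak
topology, such as our $F_\ve$, $\Gamma$-convergence implies convergence of the
minima. Such a sequence $\Gamma$-converges to $F$ as soon as each of its
subsequences has a subsequence that does so.

\subsection{Two-scale convergence}\label{sec:twoscale}

This material is needed only in \S\ref{sec:erg}; see \cite{nguetseng,allaire} for
the periodic case and \cite{zp} for the general one. Let $Y$ be a compact metric
space with a continuous action $(\tau_x)_{x\in\R^n}$ and an invariant ergodic
probability measure $dy$. The periodic case is that of the torus. Fix a point
$y_0$ at which the ergodic theorem holds for all continuous functions; almost
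every point will do. Let $\nabla_y$ be the gradient along the action, $C^1(Y)$ the
corresponding space of functions, $-\dv_y$ the adjoint of $\nabla_y$, and $\VV$
the closure of $\nabla_yC^1(Y)$ in $L^2(Y)^n$.

A \emph{test function} $\Psi$ is a finite sum of products $\varphi(x)\psi(y)$ with
$\varphi\in\D(\Omega)$, $\psi\in C^1(Y)$, and we put
$\Psi^\ve(x)=\Psi(x,\tau_{x/\ve}y_0)$. A bounded sequence $v_\ve$ in $\ltoo$
two-scale converges \emph{weakly} to $v\in L^2(\Omega\times Y)$ if
$\io v_\ve\Psi^\ve\,dx\to\iint v\Psi\,dy\,dx$ for all test functions, and
\emph{strongly} if also $\|v_\ve\|_2\to\|v\|_2$.
\begin{enumerate}
\item[(T1)] Bounded sequences have weakly two-scale convergent subsequences, along
which the norm is lower semicontinuous. Also, $\Psi^\ve$ converges strongly to
$\Psi$.
\item[(T2)] One may pass to the limit in the scalar product of a weakly and a
strongly convergent sequence. Multiplication by a uniformly bounded, strongly
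convergent sequence preserves both convergences, and the limits multiply.
\item[(T3)] If $z_\ve\wto0$ in $\hoz$, the two-scale limits of $\nabla z_\ve$ lie
in $L^2(\Omega;\VV)$.
\end{enumerate}

\section{Energy bounds for weak data}\label{sec:energy}

The states belong to $D_\ve=\{v\in\hoz: L_\ve v\in\ltoo\}$, on which we use the
scalar product
\[
(v,w)_\ve=\io T_\ve v\cdot T_\ve w\,dx,\qquad
T_\ve v=\left(B_\ve^{1/2}\nabla v,\ N_\ve^{1/2}L_\ve v\right),
\]
with norm $\|\cdot\|_\ve$. A sequence $v_\ve\in D_\ve$ is called \emph{bounded} if
$\|v_\ve\|_\ve$ is bounded. Introduce the $2n\times n$ matrices
\[
G_\ve=\begin{pmatrix}A_\ve\\ P_\ve^tB_\ve\end{pmatrix},\qquad
G_0=\begin{pmatrix}A_0\\ B^\sharp\end{pmatrix}.
\]
Since $G_\ve$ is bounded in $L^p$ with $p>2$, the fields $G_\ve\nabla v_\ve$ are
equi-integrable for every bounded sequence $v_\ve$. By \eqref{eq:H}, we have
$G_\ve P_\ve\wto G_0$ in $L^1$ and
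\begin{equation}\label{eq:Gbound}
\limsup_{\ve\to0}\|G_\ve^t\Phi\|_2\le C\|\Phi\|_2,\qquad
\forall\Phi\in L^\infty(\Omega)^{2n}.
\end{equation}

A \emph{slow approximation} of $g\in\hmo$ is a sequence $g_\ve\in\ltoo$ such that
$g_\ve\to g$ strongly in $\hmo$ and $N_\ve\|g_\ve\|_2^2\to0$. One is obtained from
any approximating sequence by repeating its terms often enough. In particular,
each $\theta\in V$ has a slow approximation in $U$. If $g_\ve$ is a slow
approximation of $L_0u$, we call $\hat u_\ve=L_\ve^{-1}g_\ve$ a \emph{regular
sequence} for $u$. By \eqref{eq:corr},
\[
\limsup_{\ve\to0}\|\nabla\hat u_\ve-P_\ve\nabla\varphi\|_2\le
C\|\nabla u-\nabla\varphi\|_2,\qquad\forall\varphi\in\D(\Omega).
\]
We have $\hat u_\ve\wto u$ in $\hoz$, and letting $\varphi$ tend to $u$ gives
\begin{equation}\label{eq:reg}
G_\ve\nabla\hat u_\ve\wto G_0\nabla u\ \text{ in }L^1,\qquad
\|\hat u_\ve\|_\ve^2\to\io B^\sharp\nabla u\cdot\nabla u\,dx .
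\end{equation}
In the same way, if $v_\ve$ is bounded and $P_\ve^tB_\ve\nabla v_\ve\wto\rho$ in
$L^1$, with $\rho\in\ltoo^n$, then
\begin{equation}\label{eq:cross}
(\hat u_\ve,v_\ve)_\ve\to\io\rho\cdot\nabla u\,dx .
\end{equation}

It remains to understand the deviations from regular sequences. A
\emph{fluctuation} is a bounded sequence $z_\ve\in D_\ve$ with $z_\ve\wto0$ in
$\hoz$. Its \emph{moment} is the weak $L^1$ limit of $G_\ve\nabla z_\ve$, when
this exists. A fluctuation given along a subsequence is extended by zero.

\begin{lemma}\label{lm:riesz}
Let $\ell_\ve$ be linear forms on $D_\ve$ with $|\ell_\ve(z)|\le C\|z\|_\ve$. Along
a subsequence, there is a fluctuation $w_\ve$ such that
$\ell_\ve(z_\ve)-(w_\ve,z_\ve)_\ve\to0$ for every fluctuation $z_\ve$.
\end{lemma}
\begin{proof}
Put $\Lambda_\ve(z)=2\ell_\ve(z)-\|z\|_\ve^2$, and let $s\in[0,C^2]$ be the
supremum of $\limsup\Lambda_\ve(z_\ve)$ over all fluctuations. Fluctuations tend
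to zero in $\ltoo$, so we can choose $\ve_k\downarrow0$ and $w_{\ve_k}$ with
$\|w_{\ve_k}\|_2\le1/k$ and $\Lambda_{\ve_k}(w_{\ve_k})\ge s-1/k$. The second
inequality bounds $\|w_{\ve_k}\|_{\ve_k}$, so this is a fluctuation. For any
fluctuation $z_\ve$ and $t\in\R$ we have $\limsup\Lambda_\ve(w_\ve+tz_\ve)\le s$.
Hence, along $\ve_k$,
\[
\limsup\ 2t\left[\ell_\ve(z_\ve)-(w_\ve,z_\ve)_\ve\right]\le
t^2\sup_\ve\|z_\ve\|_\ve^2 .
\]
Divide by $|t|$ and let $t\to0$ from either side.
\end{proof}

The space $D_\ve$ need not be stable under multiplication by smooth functions. The
next lemma provides a substitute.

\begin{lemma}\label{lm:cut}
For a fluctuation $z_\ve$ and $\varphi\in\D(\Omega)$, set
\[
\varphi\odot z_\ve=L_\ve^{-1}\left(\varphi L_\ve z_\ve
-A_\ve\nabla z_\ve\cdot\nabla\varphi\right).
\]
This is a fluctuation, and
$T_\ve(\varphi\odot z_\ve)-\varphi T_\ve z_\ve\to0$ in $\ltoo^{n+1}$.
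\end{lemma}
\begin{proof}
We have $L_\ve(\varphi\odot z_\ve-\varphi z_\ve)=\dv(z_\ve A_\ve\nabla\varphi)$,
which tends to zero in $\hmo$ since $z_\ve\to0$ in $\ltoo$. Thus
$\nabla(\varphi\odot z_\ve)-\varphi\nabla z_\ve\to0$ in $L^2$. The difference of
the last components is $-N_\ve^{1/2}A_\ve\nabla z_\ve\cdot\nabla\varphi$, which
also tends to zero in $L^2$.
\end{proof}

\begin{prop}\label{prop:K}
Along a subsequence, there is a symmetric non-negative matrix
$K\in L^\infty(\Omega)^{2n\times2n}$ with the following property. For each
$\Phi\in\D(\Omega)^{2n}$ there is a fluctuation $w_\ve^\Phi$ with moment $K\Phi$,
such that $L_\ve w^\Phi_\ve$ vanishes outside the support of $\Phi$ and
\begin{equation}\label{eq:repr}
(w^\Phi_\ve,z_\ve)_\ve-\io\Phi\cdot G_\ve\nabla z_\ve\,dx\to0
\quad\text{for every fluctuation }z_\ve .
\end{equation}
Moreover, the maximum being taken over all fluctuations,
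\begin{equation}\label{eq:Kvar}
\io K\Phi\cdot\Phi\,dx=\lim_{\ve\to0}\|w_\ve^\Phi\|_\ve^2
=\max_{(z_\ve)}\ \limsup_{\ve\to0}
\left(2\io\Phi\cdot G_\ve\nabla z_\ve\,dx-\|z_\ve\|_\ve^2\right).
\end{equation}
\end{prop}
\begin{proof}
Apply Lemma~\ref{lm:riesz} successively to
$\ell^i_\ve(z)=\io e_i\cdot G_\ve\nabla z\,dx$, $1\le i\le2n$. After one more
extraction the resulting fluctuations $w^i_\ve$ have moments, which we take as the
columns of a matrix $K$ with entries in $L^1(\Omega)$. Put
$w_\ve^\Phi=\sum_i\Phi_i\odot w_\ve^i$. The assertion on the support is clear. By
Lemma~\ref{lm:cut} the moment is $K\Phi$, and
\begin{align*}
(w^\Phi_\ve,z_\ve)_\ve&=\sum_i(w_\ve^i,\Phi_i\odot z_\ve)_\ve+o(1)\\
&=\sum_i\ell^i_\ve(\Phi_i\odot z_\ve)+o(1)
=\io\Phi\cdot G_\ve\nabla z_\ve\,dx+o(1).
\end{align*}
This is \eqref{eq:repr}. In particular,
$(w^\Phi_\ve,w^{\Phi'}_\ve)_\ve\to\io\Phi\cdot K\Phi'\,dx$, so $K$ is symmetric
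and non-negative a.e. From \eqref{eq:Gbound},
\[
\io K\Phi\cdot\Phi\,dx=\lim_{\ve\to0}\io G_\ve^t\Phi\cdot\nabla w_\ve^\Phi\,dx
\le C\|\Phi\|_2\left(\io K\Phi\cdot\Phi\,dx\right)^{1/2},
\]
so $K$ is bounded. Finally, the bracket in \eqref{eq:Kvar} equals
$\|w_\ve^\Phi\|_\ve^2-\|z_\ve-w_\ve^\Phi\|_\ve^2+o(1)$.
\end{proof}

Until the end of \S\ref{sec:general} we work along such a subsequence. Let
$E=K^{1/2}$, and let $E_1$ and $E_2$ consist of its first and last $n$ rows. Let
$\K$ be the closure of $\{E\Phi:\Phi\in\D(\Omega)^{2n}\}$ in $\ltoo^{2n}$.
Multiplication by $E$ is injective on $\K$. On $\HH=\hoz\times\K$ we define
\[
\E(u,m)=\io\left(B^\sharp\nabla u\cdot\nabla u+2E_2m\cdot\nabla u+|m|^2\right)dx,
\]
and we write $(\cdot,\cdot)_\E$ for the associated symmetric bilinear form. For a
bounded sequence $v_\ve$ and $(u,m)\in\HH$, the notation $v_\ve\lto(u,m)$ means
\[
v_\ve\wto u\ \text{ in }\hoz,\qquad
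G_\ve\nabla v_\ve\wto G_0\nabla u+Em\ \text{ in }L^1(\Omega)^{2n}.
\]
For bounded sequences this is the same as the convergence of
$(v_\ve,G_\ve\nabla v_\ve)$ to $(u,G_0\nabla u+Em)$ in the separable Hilbert space
\[
X=\ltoo\times H^{-n}(\Omega)^{2n},
\]
because $L^1(\Omega)$ is compactly imbedded in $H^{-n}(\Omega)$. We say that
$v_\ve\lto(u,m)$ \emph{strongly} if also $\|v_\ve\|_\ve^2\to\E(u,m)$. This language
is borrowed from the theory of varying Hilbert spaces \cite{ks}.

\begin{thm}\label{thm:energy}
\begin{enumerate}[(a)]
\item Every bounded sequence has a subsequence with $v_\ve\lto(u,m)$ for some
$(u,m)\in\HH$. Whenever $v_\ve\lto(u,m)$, we have
\[
\liminf_{\ve\to0}\|v_\ve\|_\ve^2\ge\E(u,m),\qquad
L_\ve v_\ve\wto-\dv(A_0\nabla u+E_1m)\ \text{ in }\hmo .
\]
\item Every element of $\HH$ is a strong limit. If $\hat u_\ve$ is a regular
sequence for $u$, then $\hat u_\ve+w_\ve^\Phi\lto(u,E\Phi)$ strongly.
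\item If $y_\ve\lto\xi$ strongly and $v_\ve\lto\xi'$, then
$(y_\ve,v_\ve)_\ve\to(\xi,\xi')_\E$.
\item $\E^{1/2}$ is equivalent to the product norm of $\HH$.
\end{enumerate}
\end{thm}
\begin{proof}
(a) Along a subsequence $v_\ve\wto u$, and the fluctuation
$z_\ve=v_\ve-\hat u_\ve$ has a moment $\mu$. By \eqref{eq:repr} and
\eqref{eq:Kvar},
\[
\left|\io\mu\cdot\Phi\,dx\right|\le\|E\Phi\|_2\,\liminf_{\ve\to0}\|z_\ve\|_\ve,
\qquad\forall\Phi\in\D(\Omega)^{2n}.
\]
By the Riesz theorem, $\mu=Em$ for some $m\in\K$ with
$\|m\|_2\le\liminf\|z_\ve\|_\ve$. Hence $v_\ve\lto(u,m)$. The lower bound follows
on expanding $\|\hat u_\ve+z_\ve\|_\ve^2$ and using \eqref{eq:reg} and
\eqref{eq:cross}, with $\rho=E_2m$. The first $n$ components of
$G_\ve\nabla v_\ve$ give the limit of $L_\ve v_\ve$.

(b) The same expansion proves the second assertion, since
$\|w_\ve^\Phi\|_\ve\to\|E\Phi\|_2$. The first follows by the density of the fields
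$E\Phi$ in $\K$ and a diagonal argument in $X$.

(c) Apply the lower bound to $y_\ve+tv_\ve$, cancel $\E(\xi)$, divide by $|t|$ and
let $t\to0$ from either side.

(d) By (b) and weak lower semicontinuity, $\E(u,m)\ge c\|\nabla u\|_2^2$. Since $E$
is bounded, $\E$ is continuous and $\|m\|_2^2\le2\E(u,m)+C\|\nabla u\|_2^2$.
\end{proof}

By (c), strong convergence is preserved by linear combinations. Moreover,
\begin{equation}\label{eq:pyth}
\|v_\ve\|_\ve^2=\E(\xi)+\|v_\ve-y_\ve\|_\ve^2+o(1)\quad
\text{if $v_\ve\lto\xi$ and $y_\ve\lto\xi$ strongly.}
\end{equation}

\section{Dirichlet-type cost --- General case}\label{sec:general}

For $(\theta,m)\in\hmo\times\K$, let $u(\theta,m)$ solve \eqref{eq:limstate}, and
put
\[
\xi(\theta,m)=(u(\theta,m),m),\qquad J(\theta,m)=\tfrac12\E(\xi(\theta,m)).
\]
The map $\xi$ is an affine isomorphism onto $\HH$. Thus $J$ is continuous,
strictly convex and coercive, and $J(\theta,0)=J^\sharp(\theta)$. Note that
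$J_\ve(\theta_\ve)=\frac12\|u_\ve(\theta_\ve)\|_\ve^2+o(1)$ as soon as either side
is bounded. Also, $u_\ve(\theta_\ve)\lto\xi(\theta,m)$ implies
$\theta_\ve\wto\theta$ in $\hmo$, by Theorem~\ref{thm:energy}(a).

\begin{thm}\label{thm:main}
Let $U$ be any control set. Along a further subsequence, there is a convex, lower
semicontinuous function $h:\hmo\times\K\to[0,+\infty]$, with $h(\theta,0)=0$ for
$\theta\in V$ and $h(\theta,\cdot)=+\infty$ for $\theta\notin V$, such that $F_\ve$
$\Gamma$-converges in the weak topology of $\hmo$ to
\begin{equation}\label{eq:F}
F(\theta)=\min_{m\in\K}\left\{J(\theta,m)+\tfrac12h(\theta,m)^2\right\}.
\end{equation}
The function $J+\frac12h^2$ has a unique minimizer $(\theta^*,m^*)$. We have
$\theta_\ve^*\wto\theta^*$ in $\hmo$, $u_\ve(\theta^*_\ve)\wto u(\theta^*,m^*)$ in
$\hoz$ and $J_\ve(\theta_\ve^*)\to F(\theta^*)$.
\end{thm}
\begin{proof}
Define $\mathcal F_\ve$ on $X$ to be $J_\ve(\theta)$ at the points
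$(u_\ve(\theta),G_\ve\nabla u_\ve(\theta))$, $\theta\in U$, and $+\infty$
elsewhere. Along a subsequence it $\Gamma$-converges to some $\mathcal F$. In view
of Theorem~\ref{thm:energy}(a), the equation
\begin{equation}\label{eq:hdef}
\mathcal F(u,G_0\nabla u+Em)=J(\theta,m)+\tfrac12h(\theta,m)^2,\qquad
u=u(\theta,m),
\end{equation}
defines a function $h$ with values in $[0,+\infty]$, which is lower
semicontinuous. Thus the right side of \eqref{eq:hdef} is a lower bound for
$\liminf J_\ve(\theta_\ve)$ whenever $\theta_\ve\in U$ and
$u_\ve(\theta_\ve)\lto\xi(\theta,m)$, along any subsequence. When finite, it is
attained by a recovery sequence.

As $V$ is weakly closed, $h(\theta,\cdot)=+\infty$ for $\theta\notin V$. If
$\theta\in V$, the states of a slow approximation in $U$ form a regular sequence,
so $h(\theta,0)=0$ by \eqref{eq:reg}.

To prove convexity, let $h$ be finite at two points $\pi^0$, $\pi^1$. For $j=0,1$,
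let $v_\ve^j$ be the states of a recovery sequence for $\pi^j$, and let
$y_\ve^j\lto\xi(\pi^j)$ strongly. By \eqref{eq:pyth},
$\|v^j_\ve-y^j_\ve\|_\ve\to h(\pi^j)$. Denote by $\pi^s$, $v_\ve^s$, $y_\ve^s$ the
convex combinations with coefficients $1-s$ and $s$. Then $v^s_\ve$ is the state
of a control in $U$, $v_\ve^s\lto\xi(\pi^s)$, and $y_\ve^s\lto\xi(\pi^s)$ strongly.
Using \eqref{eq:pyth} again,
\[
h(\pi^s)\le\liminf_{\ve\to0}\|v_\ve^s-y_\ve^s\|_\ve\le(1-s)h(\pi^0)+sh(\pi^1).
\]
It follows that $J+\frac12h^2$ is proper, lower semicontinuous, coercive and
strictly convex on its domain. So the minimum in \eqref{eq:F} is attained, and
$(\theta^*,m^*)$ exists and is unique.

Let $\theta_\ve\wto\theta$ with $\liminf F_\ve(\theta_\ve)$ finite. Along a
subsequence realizing this lower limit, Theorem~\ref{thm:energy}(a) gives
$u_\ve(\theta_\ve)\lto\xi(\theta,m)$ for some $m$. Hence
$\liminf F_\ve(\theta_\ve)\ge F(\theta)$. If $F(\theta)$ is finite, a recovery
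sequence for $(\theta,m)$, with $m$ minimizing in \eqref{eq:F}, is a recovery
sequence for $F(\theta)$. This proves the $\Gamma$-convergence, and so
$J_\ve(\theta^*_\ve)\to\min F$. If the optimal states tend to $\xi(\theta,m)$ along
a subsequence, then $(\theta,m)$ minimizes $J+\frac12h^2$, and therefore equals
$(\theta^*,m^*)$.
\end{proof}

We next construct controls producing a prescribed $m$. Given
$\Phi\in\D(\Omega)^{2n}$, let $\gamma_\ve$ be a slow approximation of
$-\dv(E_1E\Phi)$ obtained by mollification, and put
$\eta_\ve^\Phi=L_\ve w_\ve^\Phi-\gamma_\ve$. Then $\eta^\Phi_\ve\wto0$ in $\hmo$, and
for small $\ve$ it is supported in any given neighbourhood of the support of
$\Phi$. In particular, $\io\eta_\ve^\Phi\,dx\to0$. If $\hat\theta_\ve$ is a slow
approximation of $\theta$, Theorem~\ref{thm:energy}(b) gives
\begin{equation}\label{eq:write}
u_\ve(\hat\theta_\ve+\eta_\ve^\Phi)
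=L_\ve^{-1}(f+\hat\theta_\ve-\gamma_\ve)+w_\ve^\Phi\lto\xi(\theta,E\Phi)
\quad\text{strongly}.
\end{equation}
With this we can prove a converse to Theorem~\ref{thm:main}.

\begin{thm}\label{thm:all}
If $U$ is dense in $\hmo$, then $h$ does not depend on $\theta$. Conversely, let
$h_0:\K\to[0,+\infty]$ be convex and lower semicontinuous, with $h_0(0)=0$. Then
there are a control set $U$, dense in $\hmo$ and independent of $\ve$, and a
subsequence along which Theorem~\ref{thm:main} holds with $h(\theta,m)=h_0(m)$.
\end{thm}
\begin{proof}
If $V=\hmo$, then $h(\theta'/s,0)=0$ for all $\theta'$ and $0<s<1$. By convexity,
$h((1-s)\theta+\theta',(1-s)m)\le h(\theta,m)$. Letting $s\to0$ gives
$h(\theta+\theta',m)\le h(\theta,m)$, which proves the first assertion.

The epigraph $Z$ of $h_0$ is a closed convex subset of the separable space
$\K\times\R$, and contains the origin. It is therefore described by countably many
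inequalities
\begin{equation}\label{eq:half}
\io m\cdot m_i\,dx+tt_i\le a_i,\qquad i\ge1,
\end{equation}
where $(m_i,t_i)\in\K\times\R$ and $a_i\ge0$. We shall turn these into constraints
on the control.

\emph{Step 1: linear forms which detect $m$ and $t$.} As $\ltoo$ is compactly
imbedded in $\hmo$, there are $\zeta_\ve\in\ltoo$ of mean zero with
$N_\ve\|\zeta_\ve\|_2^2=1$ and $\|\zeta_\ve\|_{-1}\to0$. Then
$r_\ve=L_\ve^{-1}\zeta_\ve$ satisfies $r_\ve\lto(0,0)$ and $\|r_\ve\|_\ve\to1$. By
Theorem~\ref{thm:energy}(d), there is $\xi_i\in\HH$ such that
$((u,m),\xi_i)_\E=\io m\cdot m_i\,dx$ on $\HH$. Let $y^i_\ve\lto\xi_i$ strongly. The
form $\theta\mapsto(L_\ve^{-1}\theta,y_\ve^i+t_ir_\ve)_\ve$ is continuous on
$\ltoo$. Choose $q_\ve^i\in\D(\Omega)$ at $L^2$-distance at most $N_\ve$ from the
function representing it. Suppose that $u_\ve(\theta_\ve)\lto(u,m)$ and
$(u_\ve(\theta_\ve),r_\ve)_\ve\to t$. Then $N_\ve\|\theta_\ve\|_2\to0$. Since
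$L_\ve^{-1}f\lto(L_0^{-1}f,0)$ strongly, Theorem~\ref{thm:energy}(c) yields
\begin{equation}\label{eq:read}
\io\theta_\ve q_\ve^i\,dx\to\io m\cdot m_i\,dx+tt_i .
\end{equation}
In particular, $\io\theta q^i_\ve\,dx\to0$ for each fixed $\theta\in\ltoo$.

\emph{Step 2: controls which produce $m$ and $t$.} Let
$(\theta,m,t)\in\hmo\times Z$. Because $1\notin\hoz$, the integral over $\Omega$ is
not continuous on $\ltoo$ for the norm $\|\cdot\|_{-1}$. So there are
$\theta_k\in\ltoo$ with $\theta_k\to\theta$ in $\hmo$ and $\io\theta_k\,dx>k$. Take
$\Phi_k$ with $E\Phi_k\to m$. By \eqref{eq:write}, a diagonal sequence of the
controls $\theta_k+\eta_\ve^{\Phi_k}$ has integrals tending to $+\infty$ and states
tending strongly to $\xi(\theta,m)$. Adding $t\zeta_\ve$, we obtain controls
$\theta_\ve$ with
\begin{equation}\label{eq:target}
\begin{gathered}
u_\ve(\theta_\ve)\lto\xi(\theta,m),\qquad(u_\ve(\theta_\ve),r_\ve)_\ve\to t,\\
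J_\ve(\theta_\ve)\to J(\theta,m)+\tfrac12t^2,\qquad\io\theta_\ve\,dx\to+\infty .
\end{gathered}
\end{equation}
Fix a dense sequence $(\theta^j,m^j,t^j)$ in $\hmo\times Z$, and let $\theta_\ve^j$
be the corresponding controls.

\emph{Step 3: the control set.} We choose $\ve_1>\ve_2>\cdots$ inductively, and set
\[
U_k=\left\{\theta\in\ltoo:\ \io\theta q^i_{\ve_k}\,dx\le a_i+\frac1k
+N_{\ve_k}\io\theta\,dx\ \text{ for }1\le i\le k\right\}.
\]
We take $\ve_k$ so small that the following hold.
\begin{enumerate}[(i)]
\item For $j\le k$, the control $\theta^j_{\ve_k}$ has non-negative integral and
lies in $U_k$. This is possible by \eqref{eq:half}--\eqref{eq:target}.
\item For $j\le k$ and $l<k$, $\theta^j_{\ve_k}\in U_l$. Indeed, $\theta^j_\ve$ is
bounded in $\hmo$, the finitely many $q^i_{\ve_l}$ concerned are fixed elements of
$\hoz$, and $\io\theta_\ve^j\,dx\to+\infty$.
\item For $j\le l<k$, $\theta^j_{\ve_l}\in U_k$. Indeed, these are finitely many
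fixed functions of non-negative integral, and the last sentence of Step~1 applies.
\end{enumerate}
The closed convex set $U=\bigcap_kU_k$ thus contains $\theta^j_{\ve_k}$ for all
$j\le k$. Apply Theorem~\ref{thm:main} to it, starting from the sequence $\ve_k$. By
\eqref{eq:target}, $h(\theta^j,m^j)\le t^j$. Lower semicontinuity gives
$h(\theta,m)\le h_0(m)$ everywhere. In particular $h(\cdot,0)=0$, so $V=\hmo$.

For the opposite inequality, let $h(\theta,m)$ be finite, and let
$\theta_\ve\in U$ be a recovery sequence, with states $v_\ve$. Along a subsequence,
$(v_\ve,r_\ve)_\ve$ tends to some $t$. We have $N_\ve\io\theta_\ve\,dx\to0$, so
\eqref{eq:read} and the definition of $U$ show that $(m,t)$ satisfies
\eqref{eq:half}. That is, $t\ge h_0(m)$. Since $v_\ve-tr_\ve\lto\xi(\theta,m)$,
\[
\lim\|v_\ve\|_\ve^2=\lim\|v_\ve-tr_\ve\|_\ve^2+t^2\ge2J(\theta,m)+h_0(m)^2 .
\]
Hence $h(\theta,m)\ge h_0(m)$.
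\end{proof}

For the usual control sets, $h$ is an explicit indicator function.

\begin{defn}\label{def:nonosc}
The set $U$ is \emph{non-oscillating} in an open set $\omega'\subset\Omega$ if
$\nabla(-\Delta)^{-1}(\theta_k-\theta)\to0$ in measure on $\omega'$ whenever
$\theta_k\in U$ and $\theta_k\wto\theta$ in $\hmo$.
\end{defn}

\begin{rmrk}\label{rm:nonosc}
If $y_k$ converges weakly in $H^1(\omega')$ and $\Delta y_k$ is bounded in
$L^1_{\rm loc}(\omega')$, then $\nabla y_k$ converges in measure \cite{murat,bm}. So
$U$ is non-oscillating in $\omega'$ if its $H^{-1}$-bounded subsets are bounded in
$L^1_{\rm loc}(\omega')$. This covers the sets bounded in $L^1(\omega')$. It also
covers those whose elements satisfy $\theta\ge a$ on $\omega'$ for a fixed
$a\in L^1_{\rm loc}(\omega')$, as one sees by testing $\theta-a$ with non-negative
functions of $\D(\omega')$.
\end{rmrk}

\begin{thm}\label{thm:explicit}
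Let $\omega$ and $\omega'$ be disjoint open subsets of $\Omega$, possibly empty,
whose union has full measure. Assume that $U+L^2(\omega)\subset U$ and that $U$ is
non-oscillating in $\omega'$. Then, with no further extraction, $F_\ve$
$\Gamma$-converges to the functional which is $+\infty$ outside $V$ and is given on
$V$ by
\[
F(\theta)=\min\left\{J(\theta,m):\ m\in\K,\ m=0\text{ a.e. outside }\omega\right\}.
\]
\end{thm}
\begin{proof}
It suffices to identify $h$ along every subsequence given by
Theorem~\ref{thm:main}. Let $\theta\in V$ and $\Phi\in\D(\omega)^{2n}$. If
$\hat\theta_\ve\in U$, the controls in \eqref{eq:write} lie in $U$ for small $\ve$,
so $h(\theta,E\Phi)=0$. By lower semicontinuity, $h(\theta,m)=0$ for all $m\in\K$
vanishing outside $\omega$.

Now let $\theta_\ve\in U$ and $u_\ve(\theta_\ve)\lto(u,m)$. We must show that $m=0$
on $\omega'$, which we do by the classical combination of Meyers' estimate with
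compactness below the exponent $2$. Let $\hat u_\ve$ be a regular sequence for $u$
and $z_\ve=u_\ve(\theta_\ve)-\hat u_\ve$. By hypothesis,
$L_\ve z_\ve=-\dv\sigma_\ve$, where $\sigma_\ve$ is bounded in $L^2$ and tends in
measure on $\omega'$ to some $\sigma\in L^2$. For a ball $Q\subset\omega'$ and
$\varphi\in\D(Q)$,
\begin{gather*}
L_\ve(\varphi z_\ve)=-\dv\left(\varphi(\sigma_\ve-\sigma)\right)+k_\ve,\\
k_\ve=(\sigma_\ve-A_\ve\nabla z_\ve)\cdot\nabla\varphi
-\dv(\varphi\sigma+z_\ve A_\ve\nabla\varphi).
\end{gather*}
Split $\varphi z_\ve=y_\ve^1+y_\ve^2$ in $H^1_0(Q)$ according to these two terms.
Both parts are bounded in $H^1_0(Q)$. Since $\varphi(\sigma_\ve-\sigma)\to0$ in
$L^{p'}$, Theorem~\ref{thm:meyers} gives $\nabla y_\ve^1\to0$ in $L^{p'}$.
Consequently $y_\ve^2\wto0$. As $k_\ve$ is relatively compact in $H^{-1}(Q)$, we get
$\alpha\|\nabla y_\ve^2\|_2^2\le\langle k_\ve,y_\ve^2\rangle\to0$. Thus
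$\nabla z_\ve\to0$ in measure on $\omega'$. By equi-integrability,
$G_\ve\nabla z_\ve\to0$ in $L^1(\omega')$, so $Em=0$ on $\omega'$. Since $m(x)$ lies
in the range of $E(x)$ for a.e. $x$, it follows that $m=0$ there.
\end{proof}

\section{Criteria for the classical limit}\label{sec:criteria}

In this section we assume only \eqref{eq:H}, and the statements concern the whole
sequence. For $\theta\in\hmo$, define the adjoint states $p_\ve(\theta)$ and
$p_0(\theta)$ in $\hoz$, as in \cite{ksjp}, by
\[
\dv\left(A_\ve^t\nabla p_\ve-B_\ve\nabla u_\ve(\theta)\right)=0,\qquad
\dv\left(A_0^t\nabla p_0-B^\sharp\nabla u_0(\theta)\right)=0 .
\]
For $g\in\hmo$ we have
$\langle g,p_\ve\rangle=\io B_\ve\nabla u_\ve(\theta)\cdot\nabla L_\ve^{-1}g\,dx$.
Hence $p_\ve\wto p_0$ in $\hoz$, by \eqref{eq:bsharp}. Let
$S_\ve=(I-N_\ve\Delta)^{-1}$, with Dirichlet conditions. This is a contraction of
$\hoz$ which tends strongly to the identity.

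\begin{thm}\label{thm:coef}
Fix $A_\ve$, $B_\ve$, $N_\ve$ and $f$. The following are equivalent.
\begin{enumerate}[(a)]
\item $F_\ve$ $\Gamma$-converges to $F^\sharp$ for every control set $U$.
\item $F_\ve$ $\Gamma$-converges to $F^\sharp$ for $U=\ltoo$.
\item $\min F_\ve\to\min F^\sharp$ whenever $U$ is a closed affine hyperplane of
$\ltoo$.
\item $S_\ve p_\ve(\theta)\to p_0(\theta)$ strongly in $\hoz$ for every
$\theta\in\ltoo$.
\end{enumerate}
\end{thm}
\begin{proof}
Fix $\theta\in\hmo$, and put $q_\ve=p_\ve(\theta)-p_0(\theta)$, $s_\ve=S_\ve q_\ve$
and $\eta_\ve=-\Delta s_\ve$. Then $q_\ve=s_\ve+N_\ve\eta_\ve$, so
\[
\delta_\ve^2:=\langle\eta_\ve,q_\ve\rangle
=\|\nabla s_\ve\|_2^2+N_\ve\|\eta_\ve\|_2^2
\le\|\nabla s_\ve\|_2\|\nabla q_\ve\|_2 .
\]
Therefore $\delta_\ve$ is bounded, $s_\ve\wto0$ in $\hoz$ and $\eta_\ve\wto0$ in
$\hmo$. The convergence in (d) holds at $\theta$ if and only if $\delta_\ve\to0$.
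The same decomposition of $q_\ve$ gives
\begin{equation}\label{eq:dual}
|\langle g,q_\ve\rangle|\le\delta_\ve
\left(\|g\|_{-1}^2+N_\ve\|g\|_2^2\right)^{1/2},\qquad\forall g\in\ltoo .
\end{equation}
If $\theta_\ve\in\ltoo$ and $\theta_\ve\wto\theta$ in $\hmo$, we expand the
Dirichlet integral around $u_\ve(\theta)$ and use \eqref{eq:bsharp} to obtain
\begin{equation}\label{eq:expand}
\begin{gathered}
J_\ve(\theta_\ve)=J^\sharp(\theta)+\langle\theta_\ve-\theta,q_\ve\rangle
+R_\ve+o(1),\\
0\le R_\ve\le C\|\theta_\ve-\theta\|_{-1}^2+N_\ve\|\theta_\ve\|_2^2 .
\end{gathered}
\end{equation}

Assume (d). The maps $\theta\mapsto S_\ve p_\ve(\theta)$ are uniformly Lipschitz
from $\hmo$ to $\hoz$, so (d) holds for all $\theta\in\hmo$. Let $\theta_\ve\in U$
tend weakly to $\theta$, with bounded cost along a subsequence. Then $\theta\in V$.
Let $\hat\theta_\ve\in U$ be a slow approximation of $\theta$. Applying
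\eqref{eq:dual} to $g=\theta_\ve-\hat\theta_\ve$, we find
$\langle\theta_\ve-\theta,q_\ve\rangle\to0$ along that subsequence. The lower bound
now follows from \eqref{eq:expand}, and $\hat\theta_\ve$ is a recovery sequence.
This proves (a), which implies (b) and (c).

Suppose that (d) fails at some $\theta\in\ltoo$, so that $\delta_\ve\to\delta>0$
along a subsequence. For $\theta_\ve=\theta-t\eta_\ve$ and small $t>0$,
\eqref{eq:expand} gives, along this subsequence,
\[
\limsup J_\ve(\theta_\ve)\le J^\sharp(\theta)-t\delta^2+Ct^2\delta^2
<J^\sharp(\theta).
\]
Thus (b) fails. Moreover $p_0=p_0(\theta)\ne0$, since otherwise $f+\theta=0$ and
$q_\ve=0$. Take $U=\{\theta'\in\ltoo:\io(\theta'-\theta)p_0\,dx=0\}$. As $p_0$ is the
derivative of $J^\sharp$ at $\theta$, we have $\min F^\sharp=J^\sharp(\theta)$. The
orthogonal projection of $\theta_\ve$ on $U$ differs from $\theta_\ve$ by
$o(1)p_0$, and has the same limiting cost. Thus (c) fails too.
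\end{proof}

\begin{thm}\label{thm:sets}
Fix a control set $U$. The following are equivalent.
\begin{enumerate}[(a)]
\item $F_\ve$ $\Gamma$-converges to $F^\sharp$ for every sequence $\ve\to0$, all
coefficients satisfying \eqref{eq:H} (with any ellipticity constants), all weights
$N_\ve\to0$ and all $f\in\ltoo$.
\item The same holds in the special case $A_\ve=I$, $B_\ve=b_\ve(x)I$,
$1\le b_\ve\le3$, $N_\ve=\ve$.
\item $U$ is non-oscillating in $\Omega$.
\end{enumerate}
\end{thm}
\begin{proof}
Assume (c). Every subsequence has a subsequence as in Proposition~\ref{prop:K},
to which Theorem~\ref{thm:explicit} applies with $\omega=\emptyset$. This gives
(a), and (a) contains (b).

Suppose that (c) fails. Then there are $\theta_k\in U$ with $\theta_k\wto\theta$,
and an index $i$, such that $z_k=(-\Delta)^{-1}(\theta_k-\theta)$ satisfies
$\inf_k\|\partial_iz_k\|_1>0$. Put $s_k=\sign\partial_iz_k$. Along a subsequence,
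$s_k$ converges weakly-* in $L^\infty$ and $s_k\nabla z_k\wto\rho$ in $L^2$. We have
$\rho\ne0$, since $\io\rho_i\,dx>0$. As $f$ ranges over $\ltoo$, the functions
$u=(-\Delta)^{-1}(f+\theta)$ form a dense subset of $\hoz$. We may therefore choose
$f$ so that $\rho\cdot\nabla u\not\equiv0$. Choose $\ve_k\downarrow0$ with
$\ve_k\|\theta_k\|_2^2\to0$, and set
\[
b_{\ve_k}=2-s_k\sign(\rho\cdot\nabla u).
\]
Then \eqref{eq:H} holds, with $P_\ve=I$. Let $\hat\theta_k\in U$ be a slow
approximation of $\theta$. For $0<t<1$, the controls $(1-t)\hat\theta_k+t\theta_k$
belong to $U$ and tend weakly to $\theta$. Their states are $u+tz_k+o(1)$ in
$\hoz$. The upper limit of their costs is thus at most
\[
J^\sharp(\theta)-t\io|\rho\cdot\nabla u|\,dx+Ct^2,
\]
which is less than $F^\sharp(\theta)$ for small $t$. So (b) fails.
\end{proof}

Whenever the limit is classical, there is a corrector result for the optimal
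states.

\begin{cor}
Suppose that $F_\ve$ $\Gamma$-converges to $F^\sharp$, and let $\theta^*$ minimize
$F^\sharp$. Then $\theta^*_\ve\to\theta^*$ in $\hmo$, $N_\ve^{1/2}\theta_\ve^*\to0$
in $\ltoo$ and $u_\ve(\theta_\ve^*)-u_\ve(\theta^*)\to0$ in $\hoz$, all strongly.
\end{cor}
\begin{proof}
Let $\hat\theta_\ve\in U$ be a slow approximation of $\theta^*$. Since
$\theta^*_\ve$ minimizes the quadratic functional $J_\ve$ on the convex set $U$,
\[
\tfrac12\|L_\ve^{-1}(\hat\theta_\ve-\theta_\ve^*)\|_\ve^2\le
J_\ve(\hat\theta_\ve)-J_\ve(\theta_\ve^*)\to0 .
\]
The three assertions follow.
\end{proof}

\section{Periodic and random case}\label{sec:erg}

In the setting of \S\ref{sec:twoscale}, we assume that $A_\ve$ and $B_\ve$
strongly two-scale converge to matrices $A(x,y)$ and $B(x,y)$ obeying the same
bounds. This covers the admissible periodic coefficients of \cite{mm}. By the
ergodic theorem, it also covers $A_\ve(x)=A(\tau_{x/\ve}y_0)$ and
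$B_\ve(x)=B(\tau_{x/\ve}y_0)$ for almost every $y_0$. Define $P(x,y)$ by the
conditions $(P(x,\cdot)-I)e_i\in\VV$ and $(AP)(x,\cdot)e_i\perp\VV$, and put
$G=\binom{A}{P^tB}$. For $0\le\kappa<\infty$ and $\zeta\in\R^{2n}$, let
\begin{equation}\label{eq:cell}
K_\kappa(x)\zeta\cdot\zeta=\sup_{v\in\VV}\int_Y
\left(2\zeta\cdot Gv-Bv\cdot v-\kappa|\dv_y(Av)|^2\right)dy .
\end{equation}
The last term is omitted if $\kappa=0$. If $\kappa>0$, only those $v$ with
$\dv_y(Av)\in L^2(Y)$ compete. We set $K_\infty=0$.

\begin{thm}\label{thm:erg}
Let $N_\ve/\ve^2\to\kappa\in[0,\infty]$. Then \eqref{eq:H} holds with
$A_0=\int_YAP\,dy$ and $B^\sharp=\int_YP^tBP\,dy$, and $K=K_\kappa$ for every
subsequence as in Proposition~\ref{prop:K}. Consequently,
Theorem~\ref{thm:explicit} holds for the whole sequence. If $\kappa=\infty$, the
whole sequence $F_\ve$ $\Gamma$-converges to $F^\sharp$ for every control set $U$.
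\end{thm}
\begin{proof}
Each $v\in L^2(\Omega;\VV)$ is the strong two-scale limit of $\nabla\tilde z_\ve$
for some $\tilde z_\ve\wto0$ in $\hoz$. Indeed, one takes $\ve\Psi^\ve$ when
$v=\nabla_y\Psi$, and a diagonal sequence in general.

The formulae for $A_0$ and $B^\sharp$ are classical, but we recall the argument,
since we need the convergence of $P_\ve$. Work along an $H$-convergent
subsequence. Take $v=(P-I)e_i$ and $r_\ve=\chi_\ve^i-x_i-\tilde z_\ve$. For
$\varphi\in\D(\Omega)$, the equation of $\chi^i_\ve$, together with (T2), (T3) and
$APe_i\perp\VV$, gives $\io A_\ve\nabla r_\ve\cdot\nabla(\varphi r_\ve)\,dx\to0$. So
$\nabla r_\ve\to0$ in $L^2_{\rm loc}$. Being bounded in $L^p$, the matrices $P_\ve$
therefore strongly two-scale converge to $P$, and $G_\ve$ to $G$. This identifies
$A_0$ and $B^\sharp$ independently of the subsequence.

Let $z_\ve$ be a fluctuation. Along a subsequence, $\nabla z_\ve$ weakly two-scale
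converges to some $v\in L^2(\Omega;\VV)$, and the moment is $\int_YGv\,dy$. For every
test function,
\[
\io\ve(L_\ve z_\ve)\Psi^\ve\,dx\to\iint Av\cdot\nabla_y\Psi\,dy\,dx .
\]
If $\kappa=\infty$, then $\ve L_\ve z_\ve\to0$ in $L^2$. Hence $Av\perp\VV$, so $v=0$
by ellipticity. All moments vanish, and $K=0$. If $0<\kappa<\infty$, then
$\ve L_\ve z_\ve$ is bounded in $L^2$ and weakly two-scale converges to
$-\dv_y(Av)$. By (T1) and (T2), for every finite $\kappa$,
\begin{equation}\label{eq:tslow}
\liminf_{\ve\to0}\|z_\ve\|_\ve^2\ge
\iint\left(Bv\cdot v+\kappa|\dv_y(Av)|^2\right)dy\,dx .
\end{equation}

Conversely, let $v\in L^2(\Omega;\VV)$ make the right side of \eqref{eq:tslow}
finite, and take $\tilde z_\ve$ as above. By mollification along the action, there
are test fields $\Sigma_k\to Av$ in $L^2(\Omega\times Y)^n$, with
$\dv_y\Sigma_k\to\dv_y(Av)$ in $L^2$ if $\kappa>0$. A diagonal sequence
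$\sigma_\ve=\Sigma_{k(\ve)}^\ve$ satisfies
\[
\|\sigma_\ve-A_\ve\nabla\tilde z_\ve\|_2\to0,\qquad
N_\ve\|\dv\sigma_\ve\|_2^2\to\kappa\iint|\dv_y(Av)|^2\,dy\,dx,
\]
the last limit being $0$ if $\kappa=0$. Put $z_\ve=L_\ve^{-1}(-\dv\sigma_\ve)$. Then
$z_\ve-\tilde z_\ve\to0$ in $\hoz$. So $z_\ve$ is a fluctuation with moment
$\int_YGv\,dy$, and $\|z_\ve\|_\ve^2$ tends to the right side of \eqref{eq:tslow}.
By \eqref{eq:Kvar},
\[
\io K\Phi\cdot\Phi\,dx=\sup_{v\in L^2(\Omega;\VV)}
\iint\left(2\Phi\cdot Gv-Bv\cdot v-\kappa|\dv_y(Av)|^2\right)dy\,dx .
\]
The supremum can be taken under the integral in $x$. To see this, given
$\sigma\in C^1(Y)^n$, define $v_\sigma(x)\in\VV$ by
$A(x,\cdot)v_\sigma(x)-\sigma\perp\VV$. It is bounded and measurable in $x$, and
$\dv_y(Av_\sigma)=\dv_y\sigma$. By density, the supremum in \eqref{eq:cell} may be
restricted to the fields $v_\sigma(x)$, with $\sigma$ in a countable set which
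contains $0$ and is independent of $x$. One chooses at each $x$ the best of finitely
many of these, and uses monotone convergence. Hence $K=K_\kappa$.

The statements on the whole sequence follow because the limits do not depend on the
subsequence. For the last one, note that $K=0$ gives $\K=\{0\}$, so that
$F=F^\sharp$ in Theorem~\ref{thm:main}.
\end{proof}

\begin{rmrk}\label{rm:counter}
The condition $N_\ve/\ve^2\to\infty$ cannot be weakened. Take $U=\ltoo$, $A=I$ and
$B(y)=(2+\cos2\pi y_1)I$ on the torus, and let $\kappa<\infty$. Then $B^\sharp=2I$,
and $K_\kappa$ is block diagonal, with blocks $0$ and $K'$, say. Choosing
$v=t\cos(2\pi y_1)e_1$ in \eqref{eq:cell} gives
\[
K'\xi\cdot\xi\ge\sup_{t\in\R}\left(t\xi_1-(1+2\pi^2\kappa)t^2\right)
=\frac{\xi_1^2}{4+8\pi^2\kappa},\qquad\forall\xi\in\R^n .
\]
By Theorem~\ref{thm:explicit}, with $u=(-\Delta)^{-1}(f+\theta)$,
\[
F(\theta)=\frac12\io(2I-K')\nabla u\cdot\nabla u\,dx<F^\sharp(\theta)
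\quad\text{whenever }f+\theta\ne0 .
\]
In particular, with the weight $N_\ve=\ve$ of \cite{mm}, the classical limit can
fail for coefficients of period $\sqrt\ve$.

The same example disproves \cite[Conjecture 1]{mm}. That conjecture asserts that
\[
\liminf_{\ve\to0}\io B_\ve\nabla v_\ve\cdot\nabla v_\ve\,dx\ge
\io B^\sharp\nabla v_0\cdot\nabla v_0\,dx
\]
whenever $v_\ve\wto v_0$ in $\hoz$ and $L_\ve v_\ve\wto L_0v_0$ in $\hmo$. Since
$A_\ve=I$, the states of a recovery sequence for $F(\theta)$ meet these
hypotheses, and they violate the inequality.
\end{rmrk}

\begin{rmrk}
The state equation can change as well. Let $B=A$ be symmetric and $U=\ltoo$. Then
$B^\sharp=A_0$. Since $APe_i\perp\VV$, the matrix $K_\kappa$ is block diagonal, with
blocks $K''$ and $0$. The minimum over $m$ is attained at
$m=((K'')^{1/2}\nabla u,0)$, which gives
\[
F(\theta)=\frac12\io(A_0+K'')\nabla u\cdot\nabla u\,dx,\qquad
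-\dv\left((A_0+K'')\nabla u\right)=f+\theta .
\]
The matrix $A_0+K''$ is the homogenized matrix when $\kappa=\infty$, and the
arithmetic mean $\int_YA\,dy$ when $\kappa=0$.
\end{rmrk}

\section*{Conclusion}

Without periodicity, the problem \eqref{eq:cost}--\eqref{eq:state} converges along
subsequences to the problem with two controls
\eqref{eq:limcost}--\eqref{eq:limstate}. Theorems~\ref{thm:coef} and
\ref{thm:sets} say exactly when the classical limit is valid for all control sets,
or for all data.

We have not obtained rates of convergence. It would also be interesting to describe
the triples $(A_0,B^\sharp,K)$ that can be produced by mixing two given materials,
as is done for the pairs $(A_0,B^\sharp)$ in \cite{gv}.

\end{document}
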